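# Optimal Data Summaries for Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In mutual transfer learning and in meta-analysis, each data unit releases a summary in place of its individual participant data. The usual summary is a confidence distribution (CD), that is, an estimate and a precision matrix. We determine how much Fisher information the best summary of a given length must lose when the number $d$ of features is large. In the linear mixed model, for any law of a well-conditioned design, a CD with a quantized precision matrix is asymptotically optimal. In logistic regression and related models with $n$ Gaussian covariate vectors per unit, we find the least loss with its exact constant. As a function of the length it is a staircase, whose steps are successive derivatives of the log-likelihood and, finally, individual records. For example, if $d\ll n\ll d^2$, a CD with one extra vector loses an explicit multiple of $(d/n)^2$, and no summary with $o(nd)$ bits does better. A summary of any length that does better by a constant factor discloses participants' covariates to anyone who knows this CD and the coefficients. A lossless summary discloses almost all of them.

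## 1. Introduction

Mutual transfer learning (Cheng et al., 2020) concerns a large collection of data units, any of which may serve as a source for the others. The coefficient vector of a unit has a global part, a part shared within a subgroup, and a random effect. Pooling the individual participant data (IPD) is costly and often not allowed. Cheng et al. therefore let each unit report a confidence distribution (CD; Liu et al., 2015), which takes $O(d^2)$ numbers for $d$ features. They prove that fusing the CDs reproduces the IPD estimator in the linear mixed model. They remark that this should remain true asymptotically in generalized linear models.

This leaves open whether the CD is the right thing to report. A shorter message might do as well. In logistic regression the CD is not sufficient, so a different message might do better. One would most like to know whether a summary can match the IPD without giving away the participants.

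In this article, we answer these questions by optimizing over all possible reports. There are three results.

1. In the linear mixed model, the best report of a given length is essentially a CD with a compressed precision matrix. The least loss is the value of a matrix quantization problem (Theorem 4.1).
2. In generalized linear models with $d^{K-2}\ll n\ll d^{K-1}$, it is optimal to spend bits on the derivatives of the log-likelihood of orders $2,\dots,K-1$, in turn. The loss then stays flat until the report has length of order $nd$. From there on it is optimal to send individual covariate vectors. All leading constants are explicit (Theorem 4.2).
3. The last plateau is the smallest loss that can be had without disclosing participants (Theorem 4.3).

First-order equivalence of summary statistics and IPD in fixed dimension is due to Lin & Zeng (2010) and Liu et al. (2015). Fisher (1925) proposed recovering the information lost by the maximum likelihood estimate through higher derivatives of the log-likelihood. That loss was studied by Efron (1975) and, for distributed data, by Liu & Ihler (2014). Huggins et al. (2017) constructed polynomial summaries for generalized linear models. Dobriban & Sheng (2020; 2021) found the exact efficiency of weighted averaging in high-dimensional linear regression. These works analyze particular statistics.

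Among lower bounds for arbitrary messages, those of Zhang et al. (2013) and Barnes et al. (2020) stop being informative at about $d$ bits per unit. Arjevani & Shamir (2015) and Dagan et al. (2019) prove $\Omega(d^2)$ bounds on specially built least squares instances, and Munteanu et al. (2018) give worst-case bounds for logistic coresets. Bansal et al. (2026) formulate summarization as a rate–distortion problem and give the exact frontier for the Gaussian location model. To our knowledge, no earlier work finds the least loss in regression at lengths of order $d^2$ and beyond.

The rest of the article is organized as follows. Section 2 defines the criterion and the reports, and Section 3 counts their bits. Section 4 states the theorems. Section 5 specializes them to logistic regression. All proofs are in the supplementary material.

**Notations.** Limits are taken as $d\to\infty$. We write $a_d\ll b_d$ if $a_d(\log d)^C/b_d\to0$ for every $C$. The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. For a symmetric tensor $T$, $T[v^l]$ is its contraction with $l$ copies of $v$, and $\operatorname{Tr}T$ is the contraction of two of its indices. Let $\operatorname{mmse}(Y\mid\mathcal F)=\mathsf E\|Y-\mathsf E[Y\mid\mathcal F]\|^2$.

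## 2. Methodology

### 2.1. Reports and Their Loss of Information

Consider a unit with data $\mathcal D$, log-likelihood $\ell$ and coefficient vector $\theta\in\mathbb R^d$ drawn from a prior $\pi$. Let $U=\nabla\ell(\theta)$ be the score. A *report* $m$ is any function of $\mathcal D$, possibly randomized. It has *length* $B$ if it takes at most $2^B$ values.

The score of the report is $V=\mathsf E[U\mid m,\theta]$. With $I(\theta)$ and $I_m(\theta)$ the Fisher information matrices of the data and of the report, define

$$
\mathcal L(m)=1-\frac{\mathsf E\operatorname{tr}I_m(\theta)}{\mathsf E\operatorname{tr}I(\theta)}=\frac{\mathsf E\|U-V\|^2}{\mathsf E\|U\|^2},\qquad \mathcal L^*(B)=\inf_{m\text{ of length }B}\mathcal L(m).
$$

Adding to a report cannot increase $\mathcal L$. Fisher information adds over independent units, so a center that hears from $M$ such units lacks the fraction $\mathcal L(m)$ of the IPD information, however large $M$ is. The prior expresses that $\theta$ is unknown to the unit, which could otherwise send $U$ itself.

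We study the two unit models considered by Cheng et al. (2020).

**Model L.** In the Gaussian linear mixed model with known variance components, the generalized least squares estimate $\hat\theta$ and its precision matrix $H$ are sufficient. We have $\hat\theta\mid\theta,H\sim\mathcal N(\theta,H^{-1})$. The matrix $H$ is a function of the design and is independent of $\theta$. We take $\pi=\mathcal N(0,\lambda^{-1}I)$ and put

$$
H_\lambda=H+\lambda I,\qquad \Sigma=H_\lambda^{-1},\qquad \bar\theta=\Sigma H\hat\theta .
$$

**Model G.** The unit has $n$ independent observations $(x_j,y_j)$. Given $x_j$ and $\theta$, the response $y_j$ has density $\exp\{y\,x_j^\top\theta-b(x_j^\top\theta)\}$ with respect to a fixed measure. Here $\theta$ is the unit's realized coefficient vector, including its random effect. For $k\ge2$ let

$$
S_k(\vartheta)=-\nabla^k\ell(\vartheta)=\sum_{j=1}^n b^{(k)}(x_j^\top\vartheta)\,x_j^{\otimes k}.
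$$

Let $S_k^\circ(\vartheta)$ be $S_k(\vartheta)$ minus its mean, computed with $\vartheta$ held fixed.

### 2.2. Three Kinds of Reports

*Compressed CD (Model L).* Fix a finite codebook $\mathcal C$ of symmetric matrices. The unit sends $\bar\theta$ and the $Q\in\mathcal C$ that minimizes

$$
\operatorname{dist}(H,Q)=\operatorname{tr}\big[(Q-H_\lambda)\,\Sigma\,(Q-H_\lambda)\big].
$$

*CD of order $k$ (Model G).* Let $\hat\theta$ maximize $\ell$ over the ball of radius $\sigma+1$, with $\sigma$ as in Assumption 4.3. Let $\breve\theta$ be its rounded value. The unit sends

$$
J_k=\big(\breve\theta,\ S_2(\breve\theta),\dots,S_k(\breve\theta),\ \operatorname{Tr}S_{k+1}(\breve\theta)\big).
$$

Thus $J_2$ is the usual CD with one extra $d$-vector. Between two orders, the unit sends $J_{k-1}$ and a quantized version of $S_k^\circ(\breve\theta)$.

*Individual records (Model G).* In addition to a CD, the unit sends the direction of $x_j$ using $R_jd$ bits. The rate $R_j\ge0$ depends on a pilot estimate of $x_j^\top\theta$ and may be randomized.

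## 3. Computation

Every real number in a report is truncated to $[-d^{C_1},d^{C_1}]$ and rounded to a multiple of $d^{-C_1}$, where $C_1$ is a large constant. A number then costs $O(\log d)$ bits, and $J_k$ has length at most $C_0d^k\log d$ for a constant $C_0$. The tensors in $J_k$ are computed in one pass over the data once $\breve\theta$ is known. The quantizers use optimal codebooks, and we make no claim about the cost of searching them.

## 4. Theoretical Guarantees

### 4.1. The Linear Mixed Model

**Assumption 4.1** (Design). After a fixed linear change of parameters, $\kappa^{-1}I\preceq H\preceq\kappa I$ almost surely and $d^{-\kappa}\le\lambda\le1$, for a constant $\kappa>1$. The law of $H$ is otherwise arbitrary.

Define the quantization error

$$
\mathsf D_H(B)=\inf_{|\mathcal C|\le2^B}\mathsf E\min_{Q\in\mathcal C}\operatorname{dist}(H,Q).
$$

**Theorem 4.1** (Optimality of the Compressed CD). *Under Assumption 4.1 there is $C=C(\kappa)$ such that, for $d\ge C$ and $B\ge Cd\log d$,*

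$$
\mathsf D_H(B+Cd^{3/2})-Cd^{5/6}\ \le\ \mathcal L^*(B)\,\mathsf E\operatorname{tr}H\ \le\ \mathsf D_H(B-Cd\log d)+1 .
$$

*The upper bound is attained by a compressed CD.*

Since $\mathsf E\operatorname{tr}H\asymp d$, the additive errors are negligible, and so are the shifts in $B$ on the scale $d^2$. Hence the responses need to enter a report only through one $d$-vector. All other bits can describe the design alone.

**Corollary 4.1** (Quadratic Cost). *For fixed $r>0$ and large $d$, the supremum of $\mathcal L^*(rd^2/2)$ over the laws in Assumption 4.1 lies between $c\,4^{-r}$ and $C\,4^{-r}$, where $c,C>0$ depend only on $\kappa$.*

### 4.2. Generalized Linear Models

**Assumption 4.2** (Model). For an integer $K\ge3$, $d^{K-2}\ll n\ll d^{K-1}$. The $x_j$ are independent $\mathcal N(0,I_d)$ vectors, independent of $\theta$. The cumulant function $b$ is finite on $\mathbb R$, $b''>0$, and $b^{(l)}$ is bounded for $2\le l\le K+2$.

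**Assumption 4.3** (Prior). The density $\pi$ is positive and $C^1$, with $\mathsf E\|\nabla\log\pi(\theta)\|^2\le Cd^2$. For a constant $\sigma>0$ and all $t>0$, $P(|\,\|\theta\|-\sigma|>t/\sqrt d)\le Ce^{-ct^2}$.

Assumption 4.2 covers logistic, binomial and linear regression. Assumption 4.3 holds for $\mathcal N(0,\Gamma_0/d)$ when the spectrum of $\Gamma_0$ is bounded above and below and $\operatorname{tr}\Gamma_0=\sigma^2d$. This allows independent Gaussian global, subgroup and random effects.

With $\xi\sim\mathcal N(0,1)$, define

$$
W_k=b^{(k)}(\sigma\xi),\qquad a=\mathsf EW_2,\qquad c_k=\frac{(d/n)^{k-1}}{(k-1)!\,a^k},
$$

$$
\mathsf D(r)=\inf\Big\{\mathsf E\big[W_K^2\{1-(1-4^{-R})^K\}\big]:\ R\ge0,\ \mathsf ER\le r\Big\}.\tag{1}
$$

The infimum is over random variables $R$ jointly distributed with $\xi$. Note that $\mathsf D(0)=\mathsf EW_K^2$.

**Theorem 4.2** (The Staircase). *Suppose Assumptions 4.2 and 4.3 hold, and let $0\le r<\infty$.*

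*(i) (Derivatives) Let $2\le k\le K-1$. If $B\ge C_0d^{k-1}\log d$ and $k!\,B/d^k\to r$, then*

$$
\mathcal L^*(B)=c_k\{4^{-r}\,\mathsf EW_k^2+o(1)\}.
$$

*(ii) (Individuals) If $B\ge C_0d^{K-1}\log d$ and $B/(nd)\to r$, then*

$$
\mathcal L^*(B)=c_K\{\mathsf D(r)+o(1)\}.
$$

*The reports of Section 2.2 attain these values. For $r=0$ they are $J_{k-1}$ in (i) and $J_{K-1}$ in (ii).*

The cases $r=0$ are plateaus. In particular, no report of length $o(nd)$ improves on $J_{K-1}$ to leading order. In the linear model $W_k=0$ for $k\ge3$, in agreement with the exact result of Cheng et al. (2020). If $b$ is not quadratic, then $W_k\ne0$ almost surely for every $k\ge2$. Indeed, $b$ is analytic, and a polynomial with bounded second derivative has degree at most two.

The theorem rests on a reduction from Fisher information to the estimation of one tensor. Let

$$
\mathsf M_k(m)=\operatorname{mmse}(S_k(\theta)\mid m,\theta)/(nd^k).
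$$

**Proposition 4.1** (Reduction). *Under Assumptions 4.2 and 4.3, for $2\le k\le K$,*

$$
\mathcal L(m)=c_k\{\mathsf M_k(m)+o(1)\}
$$

*uniformly over finite-valued reports $m$ that contain $J_{k-1}$.*

For $k<K$ the tensor has far fewer entries than the design matrix and behaves like a Gaussian source. For $k=K$ it has far more, and it can be described only through its $n$ summands.

### 4.3. Disclosure

Given a list of $n$ vectors in $\mathbb R^d$, let $\varrho_j$ be the largest absolute cosine between $x_j$ and a vector in the list. An *attack* on $m$ is a randomized rule that produces a list from $(m,J_{K-1},\theta)$.

**Theorem 4.3** (Disclosure). *Suppose Assumptions 4.2 and 4.3 hold.*

*(i) Every report $m$, of any length, admits an attack with*

$$
\frac1n\sum_{j=1}^n\mathsf E\big[b^{(K)}(x_j^\top\theta)^2\varrho_j^{K-2}\big]\ \ge\ \mathsf EW_K^2-\frac{\mathcal L(m)}{c_K}-o(1).
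$$

*If $b$ is not quadratic and $\mathcal L(m)=o(c_K)$, this attack has $n^{-1}\sum_j\mathsf E\varrho_j\to1$.*

*(ii) If $m$ has length $o(nd)$, every attack has $n^{-1}\sum_j\mathsf E\varrho_j\to0$.*

A report that beats the last plateau by a constant factor therefore yields vectors correlated with a positive fraction of the participants. A lossless report yields almost all covariate vectors up to sign, with vanishing relative error. The result is in the spirit of the reconstruction theorem of Dinur & Nissim (2003), with statistical efficiency in place of accuracy of query answers.

Theorems 4.2 and 4.3 assume Gaussian covariates and exclude Poisson regression. They also leave out sample sizes within logarithmic factors of an integer power of $d$. In the windows where $B/d^k\to\infty$ but $B<C_0d^k\log d$, Theorem 4.2 gives only the bounds implied by monotonicity.

## 5. An Example

Take logistic regression with $\sigma=1$ and $d\ll n\ll d^2$, so that $K=3$. Numerical integration gives $\mathsf EW_2^2/a^2\approx1.05$ and $\mathsf EW_3^2/(2a^3)\approx0.27$.

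*Table 1. Least loss of information in logistic regression.*

| Length $B$ | Leading term of $\mathcal L^*(B)$ | Optimal report |
|---|---|---|
| $rd^2/2$ | $1.05\cdot4^{-r}\,d/n$ | Estimate, and Hessian at $r$ bits per entry |
| $C_0d^2\log d$ to $o(nd)$ | $0.27\,(d/n)^2$ | CD and one extra vector |
| $rnd$ | $0.27\,(d/n)^2\,\mathsf D(r)/\mathsf D(0)$ | The same, and individual records |

In the last row it never pays to describe a participant coarsely. Let $r_*\approx1.37$ maximize $(1-4^{-R})^3/R$. In (1), a rate $R\in(0,r_*)$ can be replaced by $r_*$ with probability $R/r_*$ and by $0$ otherwise. This keeps the mean rate and lowers the loss. So each record is either omitted or sent with cosine at least $(1-4^{-r_*})^{1/2}\approx0.92$.

---

# Supplementary Material

## S.1. Tools

We use the Bernstein and Hanson–Wright inequalities and the usual bound on the norm of a Gaussian matrix (Vershynin, 2018). We also use the following facts, in which $\mathcal W$ is the 2-Wasserstein distance.

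**(F1)** (Wyner, 1967). Fix $R>0$ and let $N\to\infty$. There are at most $2^{RN}$ unit vectors in $\mathbb R^N$ such that every unit vector has inner product at least $(1-4^{-R})^{1/2}-o(1)$ with one of them. Hence $y\in\mathbb R^N$ can be recovered from its norm and $RN$ bits with squared error at most $(4^{-R}+o(1))\|y\|^2$.

**(F2)** (Shannon's bound; Cover & Thomas, 2006, Ch. 10). If $G\sim\mathcal N(0,I_N)$ and $m$ takes at most $2^B$ values, then $\operatorname{mmse}(G\mid m)\ge N4^{-B/N}$.

**(F3)** (Gross, 1975; Talagrand, 1996). For a positive $C^1$ density $f$,

$$
\mathcal W^2\big(f,\mathcal N(\mu,s^2I)\big)\le s^4\int\|\nabla\log f(x)+(x-\mu)/s^2\|^2f(x)\,dx .
$$

**(F4)** (Ledoux et al., 2015). Let $Y\in\mathbb R^N$ be centered, and let $\Lambda$ be a random matrix with $\mathsf E[Yh(Y)]=\mathsf E[\Lambda\nabla h(Y)]$ for all smooth test functions $h$. Then $\mathcal W^2(Y,\mathcal N(0,I))\le\mathsf E\|\Lambda-I\|^2$.

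**(F5)** (Villani, 2000). If $f_s=f*\mathcal N(0,sI)$ and $s>0$, then

$$
\frac{d}{ds}\int\|\nabla\log f_s\|^2f_s=-\int\|\nabla^2\log f_s\|^2f_s .
$$

Twice we refine a report until further information hardly changes a conditional mean. This is the energy increment argument familiar from regularity lemmas (Frieze & Kannan, 1999).

## S.2. Proofs of Theorem 4.1 and Corollary 4.1

Let $e=\theta-\bar\theta$. Given the data, $e\sim\mathcal N(0,\Sigma)$. Also $U=\lambda\theta-H_\lambda e$ and $\mathsf E\|U\|^2=\mathsf E\operatorname{tr}H$. Therefore

$$
\mathcal L(m)\,\mathsf E\operatorname{tr}H=\operatorname{mmse}(H_\lambda e\mid m,\theta).
$$

We have $\operatorname{dist}(H,Q)=\operatorname{tr}(Q\Sigma Q-2Q+H_\lambda)$. Among $\mathcal F$-measurable $Q$, its mean is minimized by $Q=\mathsf E[\Sigma\mid\mathcal F]^{-1}$. The minimum is $\mathsf E\operatorname{tr}(H_\lambda-Q)$.

**Upper bound.** Take a nearly optimal codebook and replace each codeword by this minimizer on its cell, so that codewords have bounded operator norm. Predicting $H_\lambda e$ by $Q(\theta-\bar\theta)$ has mean squared error $\mathsf E\operatorname{dist}(H,Q)$. Rounding $\bar\theta$ takes $O(d\log d)$ bits and changes this error by $o(1)$.

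**Lower bound.** Let $m$ have length $B$, and put $\tau=d^{-1/6}$. For $0\le t\le\tau$ let $\Sigma_t=\Sigma-tI$, whose spectrum is bounded above and below. Write $e_t$ for a fresh draw from $\mathcal N(0,\Sigma_t)$ given all other variables.

*Step 1: refinement.* Start with the $\sigma$-field $\mathcal F$ generated by $(m,\bar\theta)$. If some $t$ violates

$$
\mathsf E\big\|\mathsf E[\Sigma\mid\mathcal F,e_t]-\mathsf E[\Sigma\mid\mathcal F]\big\|^2\le\sqrt d,\tag{S.1}
$$

adjoin that $e_t$ to $\mathcal F$ and repeat. Each step raises $\mathsf E\|\mathsf E[\Sigma\mid\mathcal F]\|^2\le\kappa^2d$ by at least $\sqrt d$. After at most $\kappa^2\sqrt d$ steps, (S.1) holds for all $t$. Let $Y$ consist of $\bar\theta$ and the adjoined vectors.

*Step 2: the score is nearly linear.* Let $f_t$ be the density of $e_t$ given $\mathcal F$. Put

$$
p_t=-\nabla\log f_t,\qquad \mathcal J(t)=\mathsf E\|p_t(e_t)\|^2,\qquad Q_t=\mathsf E[\Sigma_t\mid\mathcal F]^{-1}.
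$$

Then $p_t(e_t)=\mathsf E[\Sigma_t^{-1}e_t\mid\mathcal F,e_t]$, so $\mathcal J(t)\le Cd$. Since $(\mathcal F,e)$ determines $(m,\theta)$,

$$
\operatorname{mmse}(H_\lambda e\mid m,\theta)\ge\mathsf E\operatorname{tr}H_\lambda-\mathcal J(0).
$$

By (F5), $\mathcal J$ is nondecreasing and $\int_0^\tau\mathsf E\|\nabla p_t(e_t)\|^2dt\le Cd$. Choose $t$ with $\mathsf E\|\nabla p_t(e_t)\|^2\le Cd/\tau$.

Let $F(x)=Q_t\{Q_tx-p_t(x)\}$ and $\Delta=\Sigma_t-Q_t^{-1}=\Sigma-\mathsf E[\Sigma\mid\mathcal F]$. Then

$$
\begin{aligned}
\mathcal J(t)-\mathsf E\operatorname{tr}Q_t&=\mathsf E\|Q_te_t-p_t(e_t)\|^2\\
&=\mathsf E\langle\Delta\Sigma_t^{-1}e_t,F(e_t)\rangle=\mathsf E\operatorname{tr}\{\Delta\nabla F(e_t)\}.
\end{aligned}
$$

The first equality expands the square. The second follows by conditioning on $(\mathcal F,e_t)$. The third is Gaussian integration by parts given $(\mathcal F,H)$.

In the last term, $\Delta$ may be replaced by $\mathsf E[\Delta\mid\mathcal F,e_t]$. By (S.1), that term is at most $Cd^{1/4}(d/\tau)^{1/2}=Cd^{5/6}$. Also $\operatorname{tr}Q_t\le\operatorname{tr}Q_0+C\tau d$. Hence

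$$
\operatorname{mmse}(H_\lambda e\mid m,\theta)\ge\mathsf E\operatorname{tr}(H_\lambda-Q_0)-Cd^{5/6}=\mathsf E\operatorname{dist}(H,Q_0)-Cd^{5/6}.
$$

*Step 3: a finite codebook.* Write $Q_0=Q_0(m,Y)$. Given $H$, the vectors in $Y$ are independent centered Gaussians. The covariance of $\bar\theta$ is $\lambda^{-1}H\Sigma$, and the others are of the form $\Sigma_t$. Each lies between $csI$ and $sI$ for a nonrandom $s$. So the density of $Y$ given $H$ is at most $N_0=2^{Cd^{3/2}}$ times a fixed Gaussian density.

Draw $\lceil dN_0\rceil$ independent points $Y_i$ from that fixed density. Let $\mathcal C$ consist of the matrices $Q_0(m',Y_i)$, for all $i$ and all values $m'$ of the report. Given $H$, rejection sampling selects a $Y_i$ with the law of $Y$ given $H$, except with probability at most $e^{-d}$. All distortions are $O(d)$. Thus some realization of $\mathcal C$ has mean distortion at most $\mathsf E\operatorname{dist}(H,Q_0)+Cde^{-d}$. Since $|\mathcal C|\le2^{B+Cd^{3/2}}$, the theorem follows. ∎

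**Proof of Corollary 4.1.** We have $\operatorname{dist}(H,Q)\asymp\|Q-H_\lambda\|^2$. The upper bound follows from (F1) and $\|H_\lambda\|^2\le Cd$.

For the lower bound, let $G$ be a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/d$. Take $H=I+\frac13(1-\kappa^{-1})\,G\,1\{\|G\|_{\rm op}\le3\}$. The truncation acts with exponentially small probability, so (F2) gives $\mathsf D_H(rd^2/2+Cd^{3/2})\ge c\,4^{-r}d$ for large $d$. ∎

## S.3. Estimates for Model G

An event is *overwhelming* if it fails with probability $O(d^{-D})$ for every $D$. We write $Y\prec c$ if, for some $C$, $|Y|\le c(\log d)^C$ with overwhelming probability. Apart from $\nabla\log\pi$, which enters only through its second moment, the variables below have all moments bounded by powers of $d$. Complements of overwhelming events therefore contribute negligibly to expectations. The constant $C_1$ is chosen so that rounding errors are also negligible.

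Let $\delta=\sqrt{d/(an)}$, so that $\delta\ll1$. Fix $L=(\log d)^{C'}$ with $C'\ge1$, and let $[t]$ be $t$ truncated to $[-L,L]$. For $0\le l\le K$, $\|\vartheta\|\le\sigma+2$ and $\|v\|\le L$, put

$$
h(x)=x\,b^{(l+1)}(x^\top\vartheta)\,[x^\top v]^l,\qquad Z_l(\vartheta,v)=\sum_{j=1}^n\{h(x_j)-\mathsf E_xh(x)\}.
$$

**Lemma S.1.** *Uniformly in all arguments, $\|Z_l(\vartheta,v)\|\prec\sqrt{nd}$ for $l\ge1$. For $l\ge0$, again uniformly,*

$$
\|Z_l(\vartheta,v)-Z_l(\vartheta',v')\|\prec\sqrt{nd}\,\big(\|\vartheta-\vartheta'\|+\|v-v'\|\big)+1 .
$$

*Proof.* Fix the arguments and project on a unit vector. The summands have sub-exponential norm at most $CL^l$ in the first claim. In the second claim the bound is $CL^l(\|\vartheta-\vartheta'\|+\|v-v'\|)$. Bernstein's inequality gives both claims with failure probability $\exp(-Cd\log d)$, for any $C$.

Take a union bound over nets of polynomially small mesh for the arguments and the unit vector. On the overwhelming event $\max_j\|x_j\|\le2\sqrt d$, the Lipschitz constant of $Z_l$ is polynomial in $d$. So the bounds extend off the nets. ∎

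**Lemma S.2.** *With overwhelming probability $\nabla\ell(\hat\theta)=0$. Moreover,*

$$
\|\breve\theta-\theta\|\prec\delta,\qquad\max_j|x_j^\top(\breve\theta-\theta)|\prec\delta,\qquad\|U-an(\breve\theta-\theta)\|\prec d+\sqrt n .
$$

*Proof.* It suffices to treat $\hat\theta$. For a unit vector $z$ we have $(x^\top z)^2\ge(x^\top z)[x^\top z]$. Lemma S.1 with $l=1$ then gives $S_2(\vartheta)\succeq cnI$ on the whole ball, with overwhelming probability.

Since $b''$ is bounded, the residuals $y_j-b'(x_j^\top\theta)$ are sub-Gaussian. Bernstein's inequality gives $\|U\|\prec\sqrt{nd}$ and $|\theta^\top U|\prec\sqrt n$. Strong concavity yields $\|\hat\theta-\theta\|\le\|U\|/(cn)\prec\delta$. So $\hat\theta$ is interior and stationary.

The same holds for the estimate $\hat\theta_{(j)}$ that omits observation $j$. It is independent of $x_j$ given $\theta$, so $|x_j^\top(\hat\theta_{(j)}-\theta)|\prec\delta$. Hence

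$$
\|\nabla\ell(\hat\theta_{(j)})\|=\|x_j\|\,|y_j-b'(x_j^\top\hat\theta_{(j)})|\prec\sqrt d .
$$

It follows that $\|\hat\theta-\hat\theta_{(j)}\|\prec\sqrt d/n$ and $|x_j^\top(\hat\theta-\hat\theta_{(j)})|\prec d/n$. This proves the second bound.

Finally, write $U=\sum_jx_j\{b'(x_j^\top\hat\theta)-b'(x_j^\top\theta)\}$. Apply Lemma S.1 with $l=0$ to the centered part and Taylor's formula to the mean. This gives

$$
\|U-I(\theta)(\hat\theta-\theta)\|\prec\sqrt{nd}\,\delta+n\delta^2\asymp d,\qquad I(\theta)=n\,\mathsf E_x[b''(x^\top\theta)xx^\top].
$$

Along $\theta$, the matrix $I(\theta)$ has an eigenvalue of order $n$. Projecting on $\theta$ gives $n|\theta^\top(\hat\theta-\theta)|\prec d+\sqrt n$. On $\theta^\perp$, it acts as the scalar $n\,\mathsf E_\xi b''(\|\theta\|\xi)$, which differs from $an$ by $\prec n/\sqrt d$. The third bound follows. ∎

From now on, $C'$ is large enough that $L$ exceeds the logarithmic factors in Lemma S.2.

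Let $T$ be a symmetric tensor of order $k$ and $g\sim\mathcal N(0,I_d)$. The top Hermite component of $T[g^{k-1}]$ has squared norm $(k-1)!\|T\|^2$. The other components involve only iterated traces of $T$. Hence

$$
(k-1)!\,\|T\|^2\le\mathsf E\|T[g^{k-1}]\|^2\le(k-1)!\,\|T\|^2+Cd^k\|\operatorname{Tr}T\|^2.\tag{S.2}
$$

**Lemma S.3.** *For $2\le k\le K$,*

$$
\mathsf E\|S_k^\circ(\theta)\|^2=nd^k\{\mathsf EW_k^2+o(1)\},\qquad\mathsf E\|S_k^\circ(\breve\theta)-S_k^\circ(\theta)\|^2=o(nd^k).
$$

*Proof.* Given $\theta$, the summands are independent. Averaged over $\theta$, each has second moment $d^k(\mathsf EW_k^2+o(1))$. The squared norm of its conditional mean is at most $C\,\mathsf E|x_1^\top x_2|^k=O(d^{k/2})$. This gives the first claim.

For the second, take $g$ independent of everything and put $v=g/\sqrt d$. With overwhelming probability $\|v\|\le2$ and $\max_j|x_j^\top v|\le L$. On this event $S_k^\circ(\vartheta)[v^{k-1}]$ and $Z_{k-1}(\vartheta,v)$ differ only through the truncation of the mean, by less than any negative power of $d$. Lemmas S.1 and S.2 give

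$$
\|(S_k^\circ(\breve\theta)-S_k^\circ(\theta))[v^{k-1}]\|\prec\delta\sqrt{nd}.
$$

Now use the left side of (S.2). ∎

## S.4. Proof of Proposition 4.1

Given $(m,\theta)$, draw an independent copy $\mathcal D'$ of $\mathcal D$, and mark its statistics with primes. Then

$$
\mathsf E\|U-V\|^2=\tfrac12\,\mathsf E\|U-U'\|^2 .
$$

The triple $(\theta,m,\mathcal D')$ has the same law as $(\theta,m,\mathcal D)$. So the lemmas above apply to both samples, and the two samples have the same $J_{k-1}$.

*Step 1: $\theta$ is nearly Gaussian given both samples.* Let $p_\theta$ denote likelihoods. The density of $\theta$ given $(m,\mathcal D,\mathcal D')$ is proportional to

$$
\pi(\theta)\,p_\theta(\mathcal D)\,p_\theta(\mathcal D')/p_\theta(m).
$$

Its logarithmic gradient is $\nabla\log\pi+U+U'-V$. Apply (F3) with $\mathcal N(\breve\theta,I/(an))$. We obtain $g\sim\mathcal N(0,I_d)$, independent of $(m,\mathcal D,\mathcal D')$, such that

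$$
\mathsf E\Big\|\theta-\breve\theta-\frac g{\sqrt{an}}\Big\|^2\le\frac{\mathsf E\big\|\nabla\log\pi+\{U-an(\breve\theta-\theta)\}+(U'-V)\big\|^2}{(an)^2}.
$$

The vector $an(\breve\theta-\theta)$ is a function of $(m,\theta)$. Hence $\mathsf E\|U'-V\|^2\le\mathsf E\|U-an(\breve\theta-\theta)\|^2$. Put $v=(\theta-\breve\theta)/\delta$. Lemma S.2 and Assumption 4.3 give

$$
\mathsf E\|v-g/\sqrt d\|^2\le(\log d)^C(d/n+1/d)\ll1.\tag{S.3}
$$

*Step 2: expansion.* Write $Y\approx Y'$ if $\mathsf E\|Y-Y'\|^2=o(nd)$. Expand $\nabla\ell(\theta)-\nabla\ell'(\theta)$ about $\breve\theta$ to degree $k-1$, with integral remainder. The terms of degree at most $k-2$ vanish up to rounding, because the samples share $J_{k-1}$ and both estimates are stationary.

By Lemma S.2, with overwhelming probability $\|v\|\le L$ and no $x_j^\top v$ or $x_j'^\top v$ is truncated. The means in $Z_l$ and $Z_l'$ cancel. Therefore the remainder is at most $\delta^k\sup\|Z_k-Z_k'\|\prec\delta^k\sqrt{nd}$.

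With $T=S_k(\breve\theta)-S_k'(\breve\theta)$, we get

$$
\begin{aligned}
-(k-1)!\,\delta^{1-k}(U-U')&\approx(Z_{k-1}-Z'_{k-1})(\breve\theta,v)\\
&\approx(Z_{k-1}-Z'_{k-1})(\breve\theta,g/\sqrt d)\\
&\approx d^{-(k-1)/2}\,T[g^{k-1}].
\end{aligned}
$$

The second line uses (S.3) and Lemma S.1. The third holds because $g$ is independent of both samples, so that truncation is again inactive.

*Step 3: the second moment.* The tensor $\operatorname{Tr}T$ vanishes up to rounding, and $g$ is independent of $T$. By Lemma S.3,

$$
\mathsf E\|T\|^2=\mathsf E\|S_k(\theta)-S_k'(\theta)\|^2+o(nd^k)=2nd^k\{\mathsf M_k(m)+o(1)\}.
$$

Now (S.2) gives

$$
\mathsf E\|U-V\|^2=\frac{\delta^{2k-2}\,nd}{(k-1)!}\{\mathsf M_k(m)+o(1)\}.
$$

Divide by $\mathsf E\|U\|^2=(a+o(1))nd$. None of the error bounds depends on $m$. ∎

## S.5. Proof of Theorem 4.2(i)

**Upper bound.** If $r=0$, send $J_{k-1}$. Then $\mathsf M_k\le\mathsf EW_k^2+o(1)$ by Lemma S.3.

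If $r>0$, fix $R\in(0,r)$. Symmetric tensors of order $k$ form a space of dimension $(1+o(1))d^k/k!$. Send also the norm of $S_k^\circ(\breve\theta)$ and its codeword from (F1) at rate $R$. The total length is at most $B$ for large $d$.

The difference $S_k(\theta)-S_k^\circ(\theta)$ is a function of $\theta$. So Lemma S.3 gives $\mathsf M_k\le4^{-R}\mathsf EW_k^2+o(1)$. Apply Proposition 4.1 and let $R\uparrow r$.

**Lower bound.** Append $J_{k-1}$ to the given report. Its length becomes $B'=(r+o(1))d^k/k!$, and Proposition 4.1 applies.

Condition on $\theta$ and rotate it to the last coordinate axis. Let $z_j\in\mathbb R^{d-1}$ be the other coordinates of $x_j$. Condition also on the weights $w_j=b^{(k)}(x_j^\top\theta)$, which are independent of the $z_j$.

Let $\phi(z)=(z_{i_1}\cdots z_{i_k})_{i_1<\dots<i_k}\in\mathbb R^N$, where $N=\binom{d-1}k$. Each coordinate of $Y=\sum_jw_j\phi(z_j)$ occurs $k!$ times in $S_k(\theta)$. Therefore

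$$
nd^k\,\mathsf M_k(m)\ge k!\operatorname{mmse}(Y\mid m,\theta,w).
$$

We compare $Y$ with a Gaussian vector, following Mikulincer (2022). The coordinates of $\phi$ are orthonormal Hermite polynomials of degree $k$. Let $D\phi$ be the $N\times(d-1)$ Jacobian. For $w\ne0$, Gaussian integration by parts shows that (F4) applies to $Y/\|w\|$ with

$$
\Lambda=\frac1{k\|w\|^2}\sum_jw_j^2\,D\phi(z_j)D\phi(z_j)^\top,\qquad\mathsf E\Lambda=I .
$$

The diagonal entries of $D\phi^\top D\phi$ are at most $\|z\|^{2k-2}$. Its $(i,i')$ entry is at most $|z_iz_{i'}|\|z\|^{2k-4}$ in absolute value. Hence $\mathsf E\|D\phi D\phi^\top\|^2=O(d^{2k-1})$.

The terms of $\Lambda$ are independent and the $w_j$ are bounded. So there is a standard Gaussian $G$ with

$$
\mathsf E\big\|Y-\|w\|G\big\|^2\le Cd^{2k-1}\sum_jw_j^4/\|w\|^2\le Cd^{2k-1}=o(nd^k).
$$

The last step uses $k\le K-1$. By (F2) and the triangle inequality,

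$$
\operatorname{mmse}(Y\mid m,\theta,w)^{1/2}\ge\big(\mathsf E\|w\|^2\,N4^{-B'/N}\big)^{1/2}-o(\sqrt{nd^k}).
$$

Thus $\mathsf M_k(m)\ge4^{-r}\mathsf EW_k^2-o(1)$. ∎

## S.6. Proof of Theorem 4.2(ii)

In this section and the next, $S=S_K(\theta)$ and $w_j=b^{(K)}(x_j^\top\theta)$.

### Upper bound

For $r=0$, send $J_{K-1}$. For $r>0$, the infimum in (1) is unchanged if $R$ must be finite-valued with $\mathsf ER<r$. This follows from dominated convergence. Fix such a pair $(\xi,R)$.

Let $n_0=\lceil\sqrt{nd}\rceil$. Send $J_{K-1}$ and the vector $\sum_{j\le n_0}y_jx_j$. Let $\tilde\theta$ be the transmitted vector rescaled to length $\sigma$. Given $\theta$ in the ball of radius $\sigma+1$, the sum has mean $n_0\,\mathsf E_\xi b''(\|\theta\|\xi)\,\theta$ and variance $O(n_0d)$. Hence $\mathsf E\|\tilde\theta-\theta\|^2\to0$.

For $j>n_0$, draw $R_j$ from the law of $R$ given $\sigma\xi=x_j^\top\tilde\theta$. Send $R_j$ and $\tilde w_j=b^{(K)}(x_j^\top\tilde\theta)$. If $R_j>0$, also send the codeword $\omega_j$ of $x_j/\|x_j\|$ from (F1) at rate $R_j$. The total length exceeds $B$ with exponentially small probability. In that case send only $J_{K-1}$.

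Put $\rho_j=1-4^{-R_j}$ and

$$
E_j=w_jx_j^{\otimes K}-\tilde w_j(\rho_jd)^{K/2}\omega_j^{\otimes K}.
$$

Replacing $w_j$ by $\tilde w_j$ and $\|x_j\|$ by $\sqrt d$ changes $E_j$ by $o(d^{K/2})$ in $L^2$. Expanding the square then gives

$$
\mathsf E\|E_j\|^2\le d^K\big(\mathsf E[W_K^2\{1-(1-4^{-R})^K\}]+o(1)\big).
$$

Given $(\theta,\tilde\theta)$, the $E_j$ are independent. So $\operatorname{mmse}(\sum_jE_j\mid m,\theta)\le\sum_j\mathsf E\|E_j\|^2$. The first $n_0$ terms of $S$ have variance $o(nd^K)$ given $\theta$. Taking the infimum over $R$ and applying Proposition 4.1 proves the upper bound.

### Lower bound

In the next two lemmas, $\theta$ is fixed with $\|\theta\|\le\sigma+1$. The design $X$ is a standard Gaussian $n\times d$ matrix, and $m$ is any finite-valued variable jointly distributed with $X$. Error terms are uniform in $\theta$ and $m$. Define

$$
\mathsf G(m)=d^{-K}\,\mathsf E\big\|\mathsf E[S\mid m]-\mathsf ES\big\|^2 .
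$$

Let $X'$ be an independent copy of $X$ given $m$, and put $O=XX'^\top/d$. Fix $\eta\in(0,1)$. Call the pair $(j,l)$ *large* if $|O_{jl}|>\eta$.

**Lemma S.4.** *There is an overwhelming event $\mathcal E$, symmetric in $X$ and $X'$, on which the squares of the large entries in each row and each column of $O$ sum to at most $1+o(1)$. Moreover,*

$$
\mathsf G(m)\le\mathsf E\,\Xi+C\eta n+o(n),\qquad\Xi=1_{\mathcal E}\sum_{(j,l)\text{ large}}|w_jw_l'|\,|O_{jl}|^K .
$$

*Proof.* Let $\mathcal E$ be the event that both samples satisfy the following conditions:

- the bounds of Lemma S.1 hold;
- $\max_{j,l}|x_j^\top x_l/d-1\{j=l\}|\le d^{-1/3}$;
- every set $\mathcal A$ of rows has $\|X_{\mathcal A}\|_{\rm op}^2\le C(d+|\mathcal A|\log d)$.

The last condition is overwhelming by a union bound over sets of rows.

On $\mathcal E$, take $\|v\|\le2$ and $\mathcal A=\{j:|x_j^\top v|>L\}$. Then

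$$
|\mathcal A|L^2\le\sum_{j\in\mathcal A}(x_j^\top v)^2\le4C(d+|\mathcal A|\log d).
$$

Since $L\ge\log d$, we get $|\mathcal A|=O(d/L^2)$, and so the sum is $O(d)$.

Apply this with $v=x_l'/\sqrt d$. It gives $\sum_{j\in\mathcal A}O_{jl}^2\le C$. All large entries of column $l$ lie in $\mathcal A$, so there are at most $C/\eta^2$ of them. The corresponding vectors $x_j/\sqrt d$ are nearly orthonormal, so the squares of these entries sum to at most $1+o(1)$. Rows are treated in the same way.

Next,

$$
\mathsf G(m)=d^{-K}\,\mathsf E\langle S-\mathsf ES,S'\rangle=\mathsf E\sum_lw_l'\,d^{-K/2}S_K^\circ(\theta)\big[(x_l'/\sqrt d)^K\big].
$$

For $v=x_l'/\sqrt d$, the quantities $S_K^\circ(\theta)[v^K]$ and $v^\top Z_{K-1}(\theta,v)$ differ only through the terms in $\mathcal A$ and a negligible truncation of the mean. Hence, on $\mathcal E$,

$$
d^{-K/2}\big|S_K^\circ(\theta)[v^K]\big|\le\sum_{j\in\mathcal A}|w_j||O_{jl}|^K+(\log d)^C\sqrt{n/d^{K-1}} .
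$$

The last term is $o(1)$. The entries in $\mathcal A$ that are not large contribute at most $C\eta^{K-2}\le C\eta$. Sum over $l$. ∎

For $\gamma>0$ and $s\ge0$, let

$$
F_\gamma(s)=\max_{0\le\rho<1}\{s\rho^K+\gamma\ln(1-\rho)\}.
$$

This function is nonnegative, convex and 1-Lipschitz.

**Lemma S.5.** *If $m$ takes at most $2^B$ values, then for each fixed $\gamma>0$,*

$$
\mathsf G(m)\le n\,\mathsf EF_\gamma(w_1^2)+\gamma(B/d)\ln4+o(n).
$$

*Proof.* Constants may depend on $\eta$ and $\gamma$. Let $\Omega=X/\sqrt d$. Let $\mathfrak A$ be the set of $n\times n$ matrices with at most $2/\eta^2$ nonzero entries in each row and column, all of them multiples of $1/n$ bounded by a large constant. Then $\ln|\mathfrak A|=O(n\log d)$, and operator norms are bounded on $\mathfrak A$.

*Step 1: refinement.* We may assume that every $\mathfrak A$-valued function $A$ of $(X,m)$ satisfies

$$
\mathsf E\big\|\mathsf E[\Omega\mid m,A]-\mathsf E[\Omega\mid m]\big\|^2\le n/\sqrt d.\tag{S.4}
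$$

Otherwise append $A$ to $m$ and repeat. As $\mathsf E\|\Omega\|^2=n$, this stops within $\sqrt d$ steps. It adds $o(nd)$ bits and does not decrease $\mathsf G$. Draw $X'$ given the refined $m$, and put $\bar\Omega=\mathsf E[\Omega\mid m]$ and $\Gamma=\bar\Omega\bar\Omega^\top$.

*Step 2: linearization.* On $\mathcal E$ and for large pairs, let $A_{jl}$ be

$$
K\,|w_jw_l'|\operatorname{sgn}(O_{jl})\,|O_{jl}|^{K-1},
$$

rounded toward zero to a multiple of $1/n$. In all other cases let $A_{jl}=0$. Then $A\in\mathfrak A$ and $\langle A,O\rangle\ge K\Xi-O(1)$. Also

$$
\langle A,O-\Gamma\rangle=\langle\Omega-\bar\Omega,A\Omega'\rangle+\langle\Omega'-\bar\Omega,A^\top\bar\Omega\rangle .
$$

Represent $X'$ as a function of $m$ and an independent seed. For each value of the seed, $A$ is a function of $(X,m)$, and $A\Omega'$ is a function of $(m,A)$. By (S.4) and the Cauchy–Schwarz inequality, the first term has mean $O(nd^{-1/4})$. Exchanging the roles of the samples gives the same for the second term. Thus

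$$
K\,\mathsf E\,\Xi\le\mathsf E\langle A,\Gamma\rangle+o(n).\tag{S.5}
$$

*Step 3: the bit constraint.* For $A'\in\mathfrak A$ define

$$
\Psi(A')=\sup_{0\preceq G,\ \|G\|_{\rm op}<1}\{\langle A',G\rangle+\gamma\ln\det(I-G)\}.
$$

Let $A^*=A^*(m)$ maximize $\langle A',\Gamma\rangle-\Psi(A')$ over $\mathfrak A$. Obtain $P$ from the symmetric part of $A^*$ by replacing each eigenvalue $s$ with $\max(1,s/\gamma)$.

Since $\Gamma\succeq0$, we have $\langle A^*,\Gamma\rangle\le\gamma\langle P,\Gamma\rangle$. The choice $G=I-P^{-1}$ gives $\Psi(A^*)\ge\gamma(\operatorname{tr}P-n-\ln\det P)$.

Let $p$ be the density of $\Omega$. Let $q(\cdot\mid m)$ be the Gaussian density with mean $\bar\Omega$ and independent columns of covariance $P^{-1}/d$. The mutual information of $\Omega$ and $m$ is at least $\mathsf E\ln(q/p)$. Therefore

$$
B\ln2+o(nd)\ge\frac d2\,\mathsf E\big[\ln\det P-\langle P,\Omega\Omega^\top\rangle+\langle P,\Gamma\rangle+n\big].
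$$

The matrix $P$ ranges over at most $|\mathfrak A|$ fixed matrices of bounded operator norm. The Hanson–Wright inequality and a union bound give

$$
\mathsf E\,\big|\langle P,\Omega\Omega^\top\rangle-\operatorname{tr}P\big|=O\big(n\sqrt{(\log d)/d}\big).
$$

Combining these bounds,

$$
\mathsf E\{\langle A,\Gamma\rangle-\Psi(A)\}\le\mathsf E\{\langle A^*,\Gamma\rangle-\Psi(A^*)\}\le\gamma(B/d)\ln4+o(n).\tag{S.6}
$$

*Step 4: coding participants jointly does not help.* Let $G$ be as in the definition of $\Psi$, and let $\nu_j$ be its spectral measure at the $j$-th basis vector. By Jensen's inequality,

$$
\sum_l|G_{jl}|^K\le\big([G^2]_{jj}\big)^{K/2}\le\int\rho^K\,d\nu_j(\rho).
$$

Also $\ln\det(I-G)=\sum_j\int\ln(1-\rho)\,d\nu_j(\rho)$.

Now use Young's inequality $K|O_{jl}|^{K-1}|G_{jl}|\le(K-1)|O_{jl}|^K+|G_{jl}|^K$, the bound $|w_jw_l'|\le(w_j^2+w_l'^2)/2$, and the symmetry of $G$. They give

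$$
\langle A,G\rangle\le(K-1)\,\Xi+\sum_j\frac{w_j^2+w_j'^2}2\int\rho^K\,d\nu_j .
$$

Hence

$$
\Psi(A)\le(K-1)\,\Xi+\tfrac12\sum_j\{F_\gamma(w_j^2)+F_\gamma(w_j'^2)\}.
$$

Together with (S.5) and (S.6), this yields $\mathsf E\,\Xi\le n\,\mathsf EF_\gamma(w_1^2)+\gamma(B/d)\ln4+o(n)$. Apply Lemma S.4 and let $\eta\downarrow0$. ∎

We now finish the lower bound. Append $J_{K-1}$ to the given report. This adds $O(d^{K-1}\log d)=o(nd)$ bits. Evaluate $\mathsf G(m)$ conditionally on $\theta$. The variance decomposition and Lemma S.3 give

$$
\mathsf M_K(m)=\mathsf EW_K^2-n^{-1}\mathsf E_\theta\mathsf G(m)+o(1).\tag{S.7}
$$

By Lemma S.5, for every $\gamma>0$,

$$
\mathsf M_K(m)\ge\mathsf EW_K^2-\{\mathsf EF_\gamma(W_K^2)+\gamma r\ln4\}-o(1).
$$

It remains to show that the infimum of the braces over $\gamma$ is at most $\psi(r)=\mathsf EW_K^2-\mathsf D(r)$.

For $r=0$, take $\gamma$ larger than the supremum of $W_K^2$. Then $F_\gamma(W_K^2)=0$.

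For $r>0$, note that $\psi$ is nondecreasing, and that it is concave because allocations can be mixed. So it has a supergradient $\gamma_0\ln4\ge0$ at $r$. For every integrable $R\ge0$, with $\rho=1-4^{-R}$, this gives

$$
\mathsf E[W_K^2\rho^K+\gamma_0\ln(1-\rho)]+\gamma_0r\ln4\le\psi(r).
$$

For $\gamma>\gamma_0$, choose $\rho$ to attain $F_\gamma(W_K^2)$. The corresponding $R$ is bounded, and we get

$$
\mathsf EF_\gamma(W_K^2)+\gamma r\ln4\le\psi(r)+(\gamma-\gamma_0)\,r\ln4 .
$$

Let $\gamma\downarrow\gamma_0$. Thus $\mathsf M_K(m)\ge\mathsf D(r)-o(1)$, and Proposition 4.1 completes the proof. ∎

## S.7. Proof of Theorem 4.3

(i) By martingale convergence, $m$ has a finite-valued coarsening whose loss exceeds $\mathcal L(m)$ by $o(c_K)$. Let $m^+$ be this coarsening together with $J_{K-1}$. The attack draws $X'$ from the law of $X$ given $(m^+,\theta)$ and lists its rows. By Proposition 4.1 and (S.7),

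$$
n^{-1}\mathsf E_\theta\mathsf G(m^+)\ge\mathsf EW_K^2-\mathcal L(m)/c_K-o(1).
$$

On $\mathcal E$, the large entries of row $j$ satisfy $\sum_l|O_{jl}|^K\le(1+o(1))\varrho_j^{K-2}$. Using $|w_jw_l'|\le(w_j^2+w_l'^2)/2$ and the exchangeability of the two samples, we get

$$
\mathsf E\,\Xi\le\sum_j\mathsf E[w_j^2\varrho_j^{K-2}]+o(n).
$$

Lemma S.4 with $\eta\downarrow0$ gives the stated inequality.

If $\mathcal L(m)=o(c_K)$, it follows that $n^{-1}\sum_j\mathsf E[w_j^2(1-\varrho_j^{K-2})]\to0$. The $w_j$ have a common law, which converges to that of $W_K$. When $b$ is not quadratic, $P(W_K=0)=0$. Hence $n^{-1}\sum_j\mathsf E\varrho_j\to1$.

(ii) Let $I_j$ be the mutual information between $x_j$ and the list, given $\theta$. The $x_j$ are independent and $(m,J_{K-1})$ has length $o(nd)$. Therefore $\sum_jI_j=o(nd)$.

For a fixed list, $\mathsf E\exp(d\varrho_j^2/4)\le\sqrt2\,n$. This holds because the even moments of a coordinate of a uniform unit vector are at most those of $\mathcal N(0,1/d)$. The variational formula for relative entropy gives

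$$
\mathsf E\varrho_j^2\le\frac4d\big\{I_j+\ln(\sqrt2\,n)\big\}.
$$

Averaging over $j$ proves the claim. ∎
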